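# Subdistribution hazards without the missing paths: time-dependent covariates that stop at a competing event

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transformed subdistribution hazards models, including the Fine–Gray model, when a time-dependent covariate is no longer recorded after a competing event. The affected subjects remain in the risk set, and the usual remedies fill in or model their covariates. We show that neither is necessary. Under administrative censoring and a mild nondegeneracy condition, the regression coefficient is identified without a model for the covariate process or the competing event. Its semiparametric information is a weighted squared distance from the covariate to a space of martingales, and we construct a sieve estimator that attains the bound. If the covariate has Lipschitz paths and is measured only at entry and at sparse Poisson visits, an exactly unbiased modification of the estimating equations still gives the rate $\sqrt n$.

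*Keywords:* Competing risks, Fine–Gray model, semiparametric efficiency, sieve estimation, sparse longitudinal covariates

## 1 Introduction

Subdistribution hazards models relate covariates directly to the cumulative incidence of one cause of failure. Let $T$ be the time of the first event, $\epsilon\in\{1,2\}$ its cause, and $Z(\cdot)$ a $p$-dimensional covariate process. The model is

$$
\Pr(T\le t,\epsilon=1\mid Z)=1-\exp\Big\{-\int_0^tH\big(\alpha(s)+\beta^\top Z(s)\big)ds\Big\}, \tag{1}
$$

with a known increasing link $H$, an unknown function $\alpha$ and an unknown vector $\beta$. The choice $H=\exp$ gives the model of Fine and Gray (1999). Other links give subdistribution versions of the transformed hazards models of Zeng et al. (2005).

A subject who has the competing event stays in the risk set of (1). The usual likelihood therefore needs that subject's covariate until the end of the study, although recording stops at the event. Vital signs, for instance, are not charted after discharge or death. This is a recognized obstacle to using the model (Latouche et al., 2005; Austin et al., 2020).

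One remedy freezes the covariate at the competing event (Beyersmann and Schumacher, 2008), which can be misleading (Poguntke et al., 2018). Others model the trajectory (Deslandes and Chevret, 2010) or replace (1) by landmark models (Cortese et al., 2013). Putter et al. (2020) convert cause-specific hazards into subdistribution hazards by a reduction factor, which here would depend on the whole covariate history. Information bounds for Cox regression with missing covariates (Robins et al., 1994; Nan et al., 2004) rely on missingness at random, which we do not assume.

Sun et al. (2023, Section 2.5) suggest treating the later covariate values simply as unmeasured. Building on Cao et al. (2015), they develop a kernel-weighted sieve likelihood for sparse covariates, state a rate $o(n^{3/8})$ for $\beta$, and apply the method to (1) by redefining the risk set. Their suggestion raises a question that, to our knowledge, has not been studied. *If nothing further is assumed about the covariate after the competing event, can $\beta$ be estimated, and how accurately?* As Section 2.2 explains, their criterion does not settle this, because its limit is a cause-specific likelihood.

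We obtain three results.

(i) The coefficient is identified. Any two continuations of the covariate under which (1) holds give the same $\beta$. The conditions cover covariates that vary between subjects at entry, covariates with continuous paths of bounded variation, and, for $H=\exp$, binary exposures that start at zero.

(ii) When the path is observed up to the first event, we derive the semiparametric information and attain it. The estimator needs covariate histories only for subjects who fail from the cause of interest. Follow-up measurements on all other subjects add no first-order information.

(iii) When the covariate is also sparsely measured, $\beta$ can still be estimated at rate $\sqrt n$, with valid Wald inference. We keep the bandwidth fixed and cancel the smoothing bias exactly, using a substitute for the risk indicator built from later visits.

Several ingredients have precedents. Inverse-intensity weighting is due to Stoyan and Grabarnik (1991) and was used for estimation by Kresin and Schoenberg (2023). Our projection is a quadratic tracking problem with a terminal constraint, of the kind solved by Bank et al. (2017). Products over Poisson points are a familiar device in unbiased simulation (Beskos et al., 2006). The final step is a regularized sieve method of moments (Hansen, 1982; Carrasco and Florens, 2000; Ai and Chen, 2003).

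Section 2 constructs the estimator and Section 3 states the theory. Section 4 evaluates the information loss in an example, and Section 5 discusses limitations. All theorems are proved in the supplement.

## 2 Estimation procedure

### 2.1 Notation

We observe $n$ independent and identically distributed subjects. The administrative censoring time $C\in(0,\tau]$ is known at entry. Let $V$ be the vector of baseline variables, including $C$ and $Z(0)$. Put $X=T\wedge C$ and $\Delta=1\{T\le C,\epsilon=1\}$, and call a subject with $\Delta=1$ a *case*. The counting process and the subdistribution risk indicator are

$$
N(t)=\Delta1\{X\le t\},\qquad Y(t)=1\{t\le C\}\{1-N(t-)\}.
$$

For $\theta=(\beta,\alpha)$, let $\lambda_\theta(t)=H(\alpha(t)+\beta^\top Z(t))$. At the true value $\theta_0$, write $\lambda_0=\lambda_{\theta_0}$ and $S(t)=\exp(-\int_0^t\lambda_0)$.

We assume that (1) holds for $t\le C$ conditionally on $(V,Z)$. Thus $M(t)=N(t)-\int_0^tY\lambda_0$ is a martingale given $(V,Z)$. The law of $(V,Z)$ and the conditional law of the non-cases' outcomes are unspecified. In particular, the competing event may depend on the unobserved part of the path.

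The data $O$ consist of $V$, $X$, the type of exit, and covariate measurements from one of two designs.

* **Design A.** The path of $Z$ is observed on $[0,X]$.
* **Design B.** After entry, $Z$ is observed only at the visit times $R_1<R_2<\cdots$ that precede $X$. Visits occur with unknown intensity $\mu_0$.

### 2.2 Why redefining the risk set is not enough

In the criterion of Sun et al. (2023), a subject contributes at time $t$ only through visits in $[t-h,t]$. A subject with a competing event therefore stops contributing after $X+h$, whatever censoring time is assigned. In Design B, as $h\to0$, the expected criterion tends to

$$
E\int_0^C\mu_0(t)\big[Y(t)\lambda_0(t)\log\lambda_\theta(t)-1\{X\ge t\}\lambda_\theta(t)\big]dt .
$$

This is a weighted cause-specific log-likelihood. Its derivative at $\theta_0$ under a constant shift of $\alpha$ is

$$
E\int_0^C\mu_0(t)[Y(t)-1\{X\ge t\}]H'(\alpha_0(t)+\beta_0^\top Z(t))\,dt,
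$$

which is positive whenever competing events occur before $C$.

The coefficient is affected too. Take $H=\exp$, $\beta_0=0$, $C=\tau$, a time-fixed Bernoulli covariate, and competing events only when $Z=1$. After profiling out $\alpha$, the derivative at $\beta=0$ is $\int_0^\tau\mu_0\lambda_0S\{\Pr(Z=1)-\Pr(Z=1\mid X\ge t)\}dt>0$.

### 2.3 Weights whose total is fixed at entry

Let $\mathbb L$ be the Hilbert space of processes $w(t)$, $t\le C$, that are measurable functions of $(t,V,Z(\cdot\wedge t))$ and satisfy $E\int_0^Cw^2<\infty$. Define the closed subspace

$$
\mathbb W=\Big\{w\in\mathbb L:\ \int_0^Cw(t)\,dt\text{ is a function of }V\Big\}.
$$

Such a weight may react to the covariate as it evolves, but its total is decided at entry. In Design A we use

$$
\psi_w(\theta)=\int_0^Cw\Big(\frac{dN}{\lambda_\theta}-Y\,dt\Big)
=\Delta\Big\{\frac{w(X)}{\lambda_\theta(X)}-\int_0^Xw\Big\}-(1-\Delta)\int_0^Cw. \tag{2}
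$$

For $w\in\mathbb W$ this is observable, because the contribution of a non-case depends only on $V$. Moreover,

$$
E\{\psi_w(\theta)\mid V,Z\}=\int_0^CwD_\theta\,dt,\qquad D_\theta=S\Big(\frac{\lambda_0}{\lambda_\theta}-1\Big), \tag{3}
$$

which vanishes at $\theta_0$.

We use a countable dictionary of weights. For integers $1\le k<l$, put

$$
\chi_{l0}=1_{(0,1/l]},\qquad \chi_{lk}=1_{(k/l,(k+1)/l]}-1_{((k-1)/l,k/l]}.
$$

In Design A the dictionary consists of the processes $g\chi_{lk}(t/C)$, $0\le k<l$. Here $g$ is the indicator of a rational box for $V$ and finitely many values $Z(Cu)$, with $u$ rational and $u\le(k-1)_+/l$. All these processes belong to $\mathbb W$. In Design B the dictionary consists of the indicators of rational boxes for $(t,V)$. In either case, enumerate it as $v_1,v_2,\ldots$ and rescale so that $|v_j|\le2^{-j}$.

### 2.4 Exact bias correction for sparse visits

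In Design B, $Z(X)$ is unobserved. Let $R(t)$ be the last visit strictly before $t$, or zero if there is none. For a candidate visit intensity $\mu$, set

$$
\lambda^-_\theta(t)=H\big(\alpha(t)+\beta^\top Z(R(t))\big),\qquad
\rho(t)=\frac1{\mu(t)}\Big\{\frac{\lambda_\theta(t)}{\lambda_\theta^-(t)}-1\Big\}.
$$

Fix a bandwidth $h>0$. Put $\kappa(t)=1$ for $t\le h$, and otherwise

$$
\kappa(t)=\frac{1\{t-R(t)\le h\}}{1-\exp(-\int_{t-h}^t\mu)}.
$$

Replacing $1/\lambda_\theta(X)$ in (2) by $\kappa(X)/\lambda^-_\theta(X)$ creates the bias $E\int_0^C w\kappa\rho Y\mu_0$ at the true parameters. The factor $\kappa\rho$ is observed at visits, but part of the risk set no longer has visits. We therefore replace $Y$ by a variable that vanishes for non-cases. For a visit at time $r$, define

$$
\begin{aligned}
W_r(t)&=\Big(\frac{C-t}{C-r}\Big)^3\prod_{r<R_j\le t}\Big\{1-\frac{3\rho(R_j)}{C-R_j}\Big\},\\
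\hat Y(r)&=\Delta1\{X>r\}\,W_r(X)\Big\{1+\frac3{(C-X)\lambda_\theta^-(X)}\Big\}.
\end{aligned} \tag{4}
$$

At the true parameters, $\hat Y(r)$ and $Y(r)$ have the same mean given $(V,Z)$; see Section S.3. For weights depending only on $(t,V)$, the estimating function in Design B is

$$
\psi_w(\theta,\mu)=\frac{\Delta w(X)\kappa(X)}{\lambda_\theta^-(X)}-\int_0^CwY\,dt-\sum_{R_j<X}(w\kappa\rho\hat Y)(R_j). \tag{5}
$$

It is observable and exactly unbiased for every $h$.

### 2.5 Sieve estimation

In Design A, put $\xi=\bar\xi=1$ and $\vartheta=\theta$. In Design B, put $\xi(t)=C-t$, $\bar\xi(t)=\tau-t$ and $\vartheta=(\theta,\mu)$. The taper $\xi$ controls the variance of (5). Let $\Theta$ be the set on which $|\beta|\le B$, $\|\alpha\|_\infty\le B$ and, in Design B, $1/B\le\mu\le B$.

Divide $[0,\tau]$ into $q\asymp n^\nu$ equal intervals, where $1/6<\nu<1/5$. The sieve consists of the functions that are quadratic on each interval, with no continuity constraint. Choose a basis $e_1,\ldots,e_{3q}$ that is orthonormal in $L_2(\bar\xi\,dt)$, with each element supported on one interval. Let $\Theta_n$ be the part of $\Theta$ whose functional components lie in the sieve.

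Take any sequence $j_n\to\infty$. Let $\psi(\vartheta)$ be the vector with entries $\psi_{\xi v_j}$, $j\le j_n$, and $\psi_{\xi e_k}$, $k\le3q$. In Design B append the entries $\pi_{e_k}$, where

$$
\pi_v(\mu)=\sum_{R_j<X}(\xi v)(R_j)-\int_0^X\xi v\mu\,dt.
$$

Write $\Psi_n=\mathbb P_n\psi$ for the sample mean, and let $\tilde\vartheta$ minimize the Euclidean norm $|\Psi_n|$ over $\Theta_n$. Using the basis above as coordinates, define

$$
\hat A=-\partial\Psi_n(\tilde\vartheta),\qquad \hat\Omega=\mathbb P_n\psi(\tilde\vartheta)^{\otimes2},\qquad \hat\Gamma=(\hat\Omega+I/\log n)^{-1}.
$$

The estimator is

$$
\hat\vartheta=\tilde\vartheta+\hat G\Psi_n(\tilde\vartheta),\qquad \hat G=(\hat A^\top\hat\Gamma\hat A)^{-1}\hat A^\top\hat\Gamma. \tag{6}
$$

Let $\hat\beta$ be its $\beta$-component, and let $\hat\Sigma$ be the $\beta$-block of $\hat G\hat\Omega\hat G^\top$.

## 3 Asymptotic theory

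### 3.1 Notation and regularity conditions

Let $\mathcal G_t=\sigma\{V,Z(s):s\le t\}$ and $\omega(t)=(H'/H)(\alpha_0(t)+\beta_0^\top Z(t))$. Let $\mathbb M$ be the closure in $\mathbb L$ of the martingales $E(\zeta\mid\mathcal G_t)$, where $\zeta$ is a bounded function of $(V,Z)$ with $E(\zeta\mid V)=0$. We use the following conditions.

**(C1)** The link $H:\mathbb R\to(0,\infty)$ is three times continuously differentiable, and $H'>0$.

**(C2)** The paths of $Z$ are right-continuous with left limits and bounded by a constant. Also $\Pr(X=\tau)>0$.

**(C3)** Conditionally on $C=\tau$, each $b\ne0$ satisfies at least one of the following.

* (a) $b^\top Z(0)$ is nondegenerate.
* (b) The paths of $Z$ are continuous with uniformly bounded variation, and $b^\top Z(s)$ is nondegenerate for some $s<\tau$.
* (c) $H=\exp$, the process $b^\top Z$ takes values in a fixed two-point set, and $b^\top Z(s)$ is nondegenerate for some $s<\tau$.

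**(C4)** The function $\alpha_0$ has a Lipschitz second derivative, $\|\alpha_0\|_\infty<B$, and $|\beta_0|<B$.

**(C5)** The visits form a Poisson process independent of $(V,Z,T,\epsilon)$. Its intensity has a Lipschitz second derivative and satisfies $1/B<\mu_0<B$. The paths of $Z$ have a common Lipschitz constant, and (C3)(a) holds for every $b\neq0$.

**(C6)** Up to null sets, $\bigcap_{t>0}\mathcal G_t=\sigma(V)$. Given $(V,Z)$, the competing event has a subdensity $f_2(t)$ bounded below by a positive constant on $[0,\delta_0\wedge C]$, for some $\delta_0>0$.

*Remark 1.* Box–Cox links fit (C1) when the hazard has a known positive lower bound, since $H$ can be altered below that level. Condition (C3) allows a Fine–Gray model with linearly independent baseline covariates and one binary exposure that is absent at entry. Condition (C5) is used only in Design B. Condition (C6) is used only for the information lower bound. It says that $V$ contains everything revealed at entry and that early competing events are possible.

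### 3.2 Identification and information

**Theorem 3.1 (Identification).** *Assume (C1)–(C4). Suppose that a second law, with bounded right-continuous covariates, satisfies the model with parameter $(\beta,\alpha)$, where $\alpha$ is bounded. If the two laws give the same distribution of the Design A data, then $\beta=\beta_0$ and $\alpha=\alpha_0$ almost everywhere.*

Define the symmetric matrix $\mathcal I$ by

$$
b^\top\mathcal Ib=\min_{a\in L_2[0,\tau],\ m\in\mathbb M}
E\int_0^C\big[S(t)\omega(t)\{a(t)+b^\top Z(t)\}-m(t)\big]^2\frac{\lambda_0(t)}{S(t)}\,dt. \tag{7}
$$

**Theorem 3.2 (Information).** *Assume (C1), (C2) and (C4). The minimum in (7) is attained. Under (C3), $\mathcal I$ is positive definite. Under (C6), $\mathcal I$ is the semiparametric efficient information for $\beta$ in Design A.*

*Remark 2.* Setting $m=0$ in (7) gives the information when every path is observed up to $C$. The missing paths thus cost exactly the part of the score that a martingale can imitate. Some condition such as (C3) is needed. If $H=\exp$, $\theta_0=0$, $C=\tau$ and $Z(t)=\pm e^t1\{t\ge\tau/2\}$ with a fair random sign, then $SZ\in\mathbb M$ and $\mathcal I=0$.

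### 3.3 Asymptotic properties of the estimator

**Theorem 3.3 (Asymptotic normality).** *Assume (C1)–(C4). In Design B, also assume (C5) and fix $h\le h_0$, where $h_0>0$ depends on the underlying law but not on $n$. In both designs, $\sqrt n(\hat\beta-\beta_0)=O_p(1)$ and*

$$
\hat\Sigma^{-1/2}\sqrt n(\hat\beta-\beta_0)\to_dN(0,I_p).
$$

**Theorem 3.4 (Efficiency).** *In Design A, under (C1)–(C4),*

$$
\sqrt n(\hat\beta-\beta_0)\to_dN(0,\mathcal I^{-1}),\qquad\hat\Sigma\to_p\mathcal I^{-1}.
$$

*If (C6) also holds, $\hat\beta$ is regular and semiparametrically efficient.*

*Remark 3.* In Design A the estimator uses only $V$ from the non-cases. Their follow-up measurements can therefore be discarded without asymptotic loss, even for those who never have a competing event.

*Remark 4.* Theorem 3.3 includes the case of no competing events, where it improves on the rates $o(n^{1/3})$ and $o(n^{3/8})$ discussed by Sun et al. (2023). The assumptions are not nested. We need a measurement at entry, Poisson visits with a smooth intensity, and pathwise rather than mean-square Lipschitz continuity.

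## 4 The cost of the missing paths

Formula (7) can be evaluated in a simple case. Take $H=\exp$, $\beta_0=0$, $C=\tau$ and a constant subdistribution hazard $\lambda$. Let $Z$ be a stationary Markov chain on $\{-1,1\}$ that switches at rate $\gamma/2$. Then

$$
Z(t)=e^{-\gamma t}Z(0)+\int_0^te^{-\gamma(t-s)}dL(s),
$$

where $L$ is a martingale with $d\langle L\rangle=2\gamma\,ds$.

The minimizer in (7) is $a=0$ and $m(t)=\int_0^tc\,dL$, with

$$
c(s)=\frac{\lambda(1-e^{-\gamma(\tau-s)})}{\gamma(e^{\lambda\tau}-e^{\lambda s})}.
$$

Indeed, the weighted residual $(SZ-m)\lambda/S$ has mean zero, and by Fubini's theorem its integral depends only on $Z(0)$. These are the first-order conditions for $a$ and, by Lemma S.1, for $m$.

With complete paths the information is $\mathcal I_{\rm full}=1-e^{-\lambda\tau}$. Hence

$$
1-\frac{\mathcal I}{\mathcal I_{\rm full}}
=\int_0^\tau\frac{2\lambda^2(1-e^{-\gamma u})^2\,du}{\gamma(1-e^{-\lambda u})(e^{\lambda\tau}-1)}
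\le\frac2{\gamma\tau}\int_0^{\gamma\tau}\frac{(1-e^{-u})^2}{u}\,du.
$$

The inequality uses $(1-e^{-\lambda u})(e^{\lambda\tau}-1)\ge\lambda^2u\tau$ and becomes an equality as $\lambda\to0$. It gives the following values.

| $\gamma\tau$ | 0.1 | 1 | 2.5 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound for $\mathcal I/\mathcal I_{\rm full}$ | 0.90 | 0.45 | 0.32 | 0.56 | 0.91 |

The loss vanishes for both very slow and very fast covariates. It does not depend on the frequency of the competing event.

## 5 Concluding remarks

Covariate values after a competing event are needed to state model (1), but they are not needed to fit it. Whether a continuation of the covariate is meaningful remains a scientific question. It is easier to defend after discharge than after death.

Our results require the censoring time to be known for every subject. In Design B we do not claim efficiency, and we give no data-driven choice of $h$. We have not studied finite-sample performance, where the products in (4) may be variable if visits are rare.

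## Supplement: proofs

The constant $K$ and the constants implied by $\lesssim$ do not depend on $n$. The constant $K_0$ also does not depend on $h$. Integrals without limits are over $[0,C]$, and $|\cdot|$ denotes the Euclidean or operator norm.

For a function $a$, put $\|a\|^2=\int_0^\tau a^2\bar\xi$. For a direction $d=(b,a,\dot\mu)$, put $\|d\|^2=|b|^2+\|a\|^2+\|\dot\mu\|^2$. For a process $v$, put $\|v\|_\xi^2=E\int v^2\xi$. Since $\Pr(C=\tau)>0$, we have $\|a\|_\xi\asymp\|a\|$. Equivalence of norms on quadratics gives

$$
\|d\|_\infty\lesssim q\|d\|\quad\text{for sieve directions }d. \tag{S.1}
$$

Piecewise Taylor approximation gives $\vartheta_n\in\Theta_n$, with $\beta$-component $\beta_0$, such that $\|\vartheta_n-\vartheta_0\|_\infty\lesssim q^{-3}$. Write $\theta_n$ for its $(\beta,\alpha)$-part.

### S.1 Two lemmas and the proof of Theorem 3.1

**Lemma S.1.** *The orthogonal complement of $\mathbb W$ in $\mathbb L$ is $\mathbb M$. The Design A dictionary spans a dense subspace of $\mathbb W$.*

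*Proof.* If $m(t)=E(\zeta\mid\mathcal G_t)$, then $E\int wm=E(\zeta\int w)$. This vanishes for all bounded $\zeta$ with $E(\zeta\mid V)=0$ exactly when $\int w$ is a function of $V$. The first claim follows.

Let $w\in\mathbb W$. The remaining total $U(t)=\int_t^Cw=\int_0^Cw-\int_0^tw$ is $\mathcal G_t$-measurable. With $t_k=Ck/l$, define

$$
w^l(t)=\frac lC\sum_{k=0}^{l-1}U(t_{(k-1)_+})\chi_{lk}(t/C).
$$

This is zero on the first grid cell and $(l/C)\int_{t_{l-2}}^Cw$ on the last. On every other cell it is the average of $w$ over the preceding cell. Thus $\int(w^l)^2\le3\int w^2$, and $w^l\to w$ in $L_2[0,C]$ for almost every path. Dominated convergence gives convergence in $\mathbb L$.

Finally, a right-continuous path is determined by its values on a dense set. Each coefficient $U(t_{(k-1)_+})/C$ can therefore be approximated in $L_2(C\,dP)$ by linear combinations of the permitted box indicators. ∎

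**Lemma S.2.** *Assume (C1)–(C4), and (C5) in Design B. Let $m$ be either $D_{\theta_0+(b,a)}$ with $a$ bounded, or $-S\omega(a+b^\top Z)$ with $\|a\|<\infty$. If $E\int\xi v_jm=0$ for all $j$, then $b=0$ and $a=0$ almost everywhere.*

*Proof.* Write $m=SF(\alpha_0+\beta_0^\top Z,\ a+b^\top Z)$, where $F(\eta,y)$ is $H(\eta)/H(\eta+y)-1$ or $-yH'(\eta)/H(\eta)$. In both cases $F$ is continuously differentiable, $F(\eta,0)=0$ and $\partial_yF<0$. We work conditionally on $C=\tau$, with expectation $E^*$.

**Step 1.** By density of the dictionary, $\xi m$ is orthogonal to all bounded functions of $(t,V)$. So $E^*\{m(t)\mid V\}=0$ for almost every $t$.

For each $t$, the equation $E^*m(t)=0$ has a unique solution $a(t)$, bounded by $\sup|b^\top Z|$. We use this version of $a$. It is zero if $b=0$, so it remains to exclude $b\ne0$. Since $\partial_yF$ is bounded away from zero on compact sets,

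$$
|a(t)-a(s)|\lesssim|t-s|+E^*|Z(t)-Z(s)|. \tag{S.2}
$$

Hence $m$ is bounded and right-continuous. Letting $t\downarrow0$ gives $m(0)=E^*\{m(0)\mid V\}=0$. Thus $b^\top Z(0)=-a(0)$, which excludes (C3)(a) and completes the proof in Design B.

**Step 2.** In Design A, $m$ is orthogonal to $\mathbb W$. Take $w=1\{C=\tau\}g\,\phi(t)$, where $g$ is bounded and $\mathcal G_r$-measurable, and $\phi$ is supported on $(r,\tau)$ with integral zero. It follows that $E^*\{gm(t)\}$ is almost everywhere constant on $(r,\tau)$. By right-continuity, $m$ is a martingale on $[0,\tau)$.

Under (C3)(b), inequality (S.2) shows that $m$ is continuous and of finite variation. Such a martingale is constant, so $m\equiv0$. Then $b^\top Z=-a$ is deterministic, a contradiction.

Under (C3)(c), $F$ does not depend on $\eta$. Let $z_1<z_2$ be the two values of $b^\top Z$, and put $F_i(t)=F(a(t)+z_i)$. Choose $s$ at which both values have positive probability. Since $E^*m(s)=0$, we have $F_1(s)>0>F_2(s)$. Fix $t\in(s,\tau)$. On $\{b^\top Z(s)=z_1\}$,

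$$
0<S(s)F_1(s)=E^*\{m(t)\mid\mathcal G_s\}\le E^*\{S(t)\mid\mathcal G_s\}F_1(t).
$$

As $S(t)<S(s)$, this gives $F_1(t)>F_1(s)$, so $a(t)<a(s)$. The same argument on $\{b^\top Z(s)=z_2\}$ gives $F_2(t)<F_2(s)$, so $a(t)>a(s)$. This is a contradiction. ∎

*Proof of Theorem 3.1.* Each $\psi_{v_j}(\theta)$ is a function of the observed data and has mean zero under the second law. It therefore has mean zero under the first. Apply (3) and Lemma S.2. ∎

### S.2 The proof of Theorem 3.2

**Step 1: the projection.** Let $\mathbb U=\{\psi_w(\theta_0):w\in\mathbb W\}$. Since $\psi_w(\theta_0)=\int(w/\lambda_0)dM$, the martingale isometry shows that $\mathbb U$ is closed in $L_2(P)$ and that

$$
E\Big\{\psi_w(\theta_0)\int\phi\,dM\Big\}=E\int w\phi S,\qquad\phi\in\mathbb L. \tag{S.3}
$$

By Lemma S.1, the orthogonal complement of $\mathbb U$ within $\{\int\phi\,dM:\phi\in\mathbb L\}$ is $\{\int(m/S)dM:m\in\mathbb M\}$.

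Let $\Pi$ be the projection onto $\mathbb U$, and let $s_{b,a}=\int\omega(a+b^\top Z)dM$ be the complete-data score. The minimum over $m$ in (7) equals $E(\Pi s_{b,a})^2$. Taking $w=a$ in (S.3) gives $E(\Pi s_{0,a})^2\gtrsim\|a\|^2$. Thus $\{\Pi s_{0,a}\}$ is closed and the minimum over $a$ is attained.

Define $\ell$ by letting $b^\top\ell$ be the residual of $\Pi s_{b,0}$ after projection onto $\{\Pi s_{0,a}\}$. The coordinates of $\ell$ lie in $\mathbb U$, and

$$
E\ell\ell^\top=\mathcal I,\qquad E(\ell s_{b,a})=\mathcal Ib. \tag{S.4}
$$

If $b^\top\mathcal Ib=0$, then $S\omega(a+b^\top Z)\in\mathbb M$ for some $a$. Under (C3), Lemma S.2 gives $b=0$.

**Step 2: nuisance scores.** Let $g(V,Z)$ be bounded with mean zero, and let $k$ be bounded with $E\{(1-\Delta)k\mid V,Z\}=0$. For small $u$, multiply the law of $(V,Z)$ by $1+ug$ and the conditional law of the non-case outcome by $1+uk$. Also replace $\theta_0$ by $\theta_0+u(b,a)$, with $a$ smooth. The observed-data score is the conditional expectation of the complete-data score (van der Vaart, 1998, Lemma 25.34), namely

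$$
E\{s_{b,a}+g+(1-\Delta)k\mid O\}. \tag{S.5}
$$

The vector $\ell$ is observable, has mean zero given $(V,Z)$, and is a function of $V$ on $\{\Delta=0\}$. Together with (S.4), this makes it orthogonal to every nuisance score. It remains to show that $b^\top\ell$ is a limit of scores (S.5) with the same $b$.

**Step 3: martingale perturbations can be hidden.** Let $m(t)=E(\zeta\mid\mathcal G_t)$ be a generator of $\mathbb M$. By (C6) and reverse martingale convergence,

$$
1\{C>\delta\}\{\zeta-E(\zeta\mid\mathcal G_\delta)\}\to\zeta\quad\text{in }L_2\text{ as }\delta\downarrow0.
$$

So it suffices to treat $\zeta$ that vanishes on $\{C\le\delta\}$ and satisfies $E(\zeta\mid\mathcal G_\delta)=0$, for some $\delta\le\delta_0$. Define the bounded variables

$$
g=\int\frac{m\lambda_0}S-\frac\zeta{S(C)},\qquad
\zeta'=\frac{\zeta\,1\{X\le\delta,\epsilon=2\}}{\delta f_2(X)},\qquad
k=\frac\zeta{S(C)}-\zeta'.
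$$

Then $E\{(1-\Delta)k\mid V,Z\}=\zeta-\zeta=0$. Since $1/S(C)=1/S(t)+\int_t^C\lambda_0/S$,

$$
E(g\mid\mathcal G_t)=\int_0^t\frac{m\lambda_0}S-\frac{m(t)}{S(t)}=:g_t,\qquad t\le C.
$$

In particular $Eg=0$. Direct substitution gives

$$
\int\frac mS\,dM+g+(1-\Delta)k=\Delta(g-g_X)-\zeta'.
$$

The first term on the right has mean zero given $O$, because the case subdensity $\lambda_0(t)S(t)$ is $\mathcal G_t$-measurable. So does the second, since for bounded $f$,

$$
E\{\zeta'f(X,V,Z(\cdot\wedge X))\}=\frac1\delta\int_0^\delta E\{\zeta f(t,V,Z(\cdot\wedge t))\}\,dt=0.
$$

For this choice of $(g,k)$, the score (S.5) therefore equals $E\{s_{b,a}-\int(m/S)dM\mid O\}$. As $(a,m)$ approaches the minimizer in (7), it converges to $E(b^\top\ell\mid O)=b^\top\ell$. Hence $\ell$ is the efficient score. ∎

### S.3 Properties of the estimating functions

The conditions of Theorem 3.3 are assumed from now on.

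**Lemma S.3.** *Let $v$ be a linear combination of the $v_j$ and $e_k$, and let $f_v$ be $\psi_{\xi v}$ or $\pi_v$. The following hold uniformly on $\Theta$.*

*(i) There is a variable $F_v$ that bounds $f_v$ and its first two derivatives in $\vartheta$, taken with respect to the supremum norm. It satisfies $EF_v^k\lesssim E\int|v|^k\xi$ for $k=1,2,4$.*

*(ii) $E|\partial f_v[d]|\lesssim\|v\|_\xi\|d\|$ and $E|\partial^2f_v[d,d']|\lesssim\|v\|_\xi\|d\|\|d'\|_\infty$.*

*(iii) In Design B,*

$$
\Big|E\psi_{\xi v}(\theta,\mu_0)-E\int\xi vD_\theta\Big|\le K_0h\|v\|_\xi\|\theta-\theta_0\|.
$$

*Proof.* In Design A, (i) and (ii) follow directly from (2), since the case subdensity is bounded. Consider Design B, and let $J$ be the number of visits in $[0,\tau]$. We use Mecke's formula for a Poisson process $\mathcal R$,

$$
E\sum_{r\in\mathcal R}f(r,\mathcal R)=\int_0^\tau Ef(r,\mathcal R\cup\{r\})\mu_0(r)\,dr,
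$$

and the fact that $EK^J<\infty$ for every $K$. Write $E_r$ for expectation given $(V,Z)$ with a visit inserted at $r$.

**Step 1: bounds.** Put $\bar d(t)=|b|+|a(t)|+|\dot\mu(t)|+\int_0^t|\dot\mu|$. By Cauchy–Schwarz, $\int_0^t|\dot\mu|\le\|\dot\mu\|\{\tau/\bar\xi(t)\}^{1/2}$, so $\|\bar d\|\lesssim\|d\|$.

By (C1) and (C5), each of $\kappa(t)$, $1/\lambda^-_\theta(t)$ and $\rho(t)/\{t-R(t)\}$ is bounded. Their first and second derivatives are bounded by $K\bar d(t)$ and $K\bar d(t)\bar d'(t)$.

Since $R_j-R_{j-1}\le\xi(R_{j-1})$, the $j$th factor in (4) is at most $K_0\xi(R_{j-1})/\xi(R_j)$ in absolute value. Its derivative obeys the same bound multiplied by $\bar d(R_j)$. These ratios telescope, giving $|W_r(t)|\le K_0^J\xi(t)^2/\xi(r)^2$. Hence, with

$$
Q_r=K_0^{J+1}\Delta1\{X>r\}\,\xi(X)/\xi(r)^2,
$$

we have

$$
|\hat Y(r)|\le Q_r,\qquad|\partial\hat Y(r)[d]|\le Q_r\Big\{\bar d(X)+\sum_{r<R_j<X}\bar d(R_j)\Big\}. \tag{S.6}
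$$

After enlarging $K_0$, the second derivative obeys the latter bound multiplied by $\|d'\|_\infty$.

As $\xi(X)\le\xi(r)$ for $X>r$, we may take

$$
F_v=K^{J+1}\Big[\Delta|\xi v|(X)+\int|\xi v|+\sum_{R_j<X}\{\Delta+\xi(R_j)\}|v(R_j)|\Big].
$$

Part (i) follows from Hölder's inequality, Mecke's formula and $\Pr(\Delta=1,X>r\mid V,Z)\lesssim\xi(r)$.

Next, (S.6) gives $E_r|\hat Y(r)|\le K_0$ and

$$
E_r|\partial\hat Y(r)[d]|\le K_0\,\mathcal H\bar d(r),\qquad\mathcal H\bar d(r)=\xi(r)^{-2}\int_r^C\xi\bar d. \tag{S.7}
$$

We have $\xi(r)^{1/2}\mathcal H\bar d(r)\le\xi(r)^{-1}\int_r^C\xi^{1/2}\bar d$. Hardy's inequality, $\int_0^\infty(x^{-1}\int_0^xf)^2dx\le4\int_0^\infty f^2$, therefore yields

$$
\|\mathcal H\bar d\|_\xi\le2\|\bar d\|_\xi. \tag{S.8}
$$

Differentiating (5) and applying Mecke's formula gives $E|\partial f_v[d]|\lesssim E\int\xi|v|(\bar d+\mathcal H\bar d)$. The second derivative has an extra factor $\|d'\|_\infty$. The bounds for $\pi_v$ are immediate. This proves (ii).

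**Step 2: the mean of $\hat Y$.** Take $\vartheta=\vartheta_0$, and let $N^*$ count visits. By (4),

$$
dW_r(t)=-\frac{3W_r(t-)}{C-t}\{dt+\rho(t)\,dN^*(t)\}.
$$

Given $(V,Z)$, the process $\rho$ is predictable and $1+\mu_0\rho=\lambda_0/\lambda_{\theta_0}^-$. Thus $\bar W(t)=E_rW_r(t)$ satisfies

$$
\bar W'(t)=-\frac{3\lambda_0(t)}{C-t}E_r\frac{W_r(t)}{\lambda^-_{\theta_0}(t)},\qquad\bar W(r)=1,\qquad\bar W(C-)=0.
$$

The last equality follows from Step 1. The case subdensity is $\lambda_0S$, independently of the visits. Therefore

$$
E_r\hat Y(r)=\int_r^C(\lambda_0S\bar W-S\bar W')=-\int_r^C(S\bar W)'=S(r). \tag{S.9}
$$

**Step 3: the mean of (5).** Take $\mu=\mu_0$ and any $\theta$. Put

$$
y_\theta(r)=E_r\hat Y(r),\qquad\delta_\theta(t)=E\{\kappa(t)\mu_0(t)\rho(t)\mid V,Z\}.
$$

Since $E\kappa(t)=1$ and $\kappa(t)$ vanishes unless $t-R(t)\le h$, we have $|\delta_\theta|\le K_0h$.

With a visit inserted at $r$, $(\kappa\rho)(r)$ involves only earlier visits and $\hat Y(r)$ involves only later ones. The three terms of (5) therefore have conditional means $\int w(S+D_\theta)(1+\delta_\theta)$, $\int wS$ and $\int w\delta_\theta y_\theta$. Thus

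$$
E\{\psi_w(\theta,\mu_0)\mid V,Z\}=\int wD_\theta+\int w\delta_\theta(D_\theta+S-y_\theta). \tag{S.10}
$$

For $d=\theta-\theta_0$ we have $|D_\theta|\le K_0\bar d$. By (S.7) and (S.9), $|y_\theta-S|\le K_0\mathcal H\bar d$. Now (S.8) proves (iii). ∎

Write $\Psi=E\psi$, $\psi_0=\psi(\vartheta_0)$ and $\Omega_n=E\psi_0^{\otimes2}$. Let $A_n$ be $-\partial\Psi(\vartheta_0)$ restricted to sieve directions. A combination of the $v_j$ and $e_k$ with coefficient vector $c$ has $\|v\|_\xi\lesssim|c|$. Lemma S.3 therefore gives

$$
\Psi(\vartheta_0)=0,\qquad|\Omega_n|+|A_n|\lesssim1.
$$

Let $F_k$ be the envelope of the $k$th coordinate of $\psi$. We have $\int_0^\tau|e_k|\bar\xi\lesssim q^{-1/2}$ and $\int_0^\tau e_k^4\bar\xi\lesssim q^2$. Hence

$$
\sum_k(EF_k)^2\lesssim1,\qquad\sum_kEF_k^2\lesssim q,\qquad E\Big(\sum_kF_k^2\Big)^2\lesssim q^4. \tag{S.11}
$$

Let $A_n^{22}$ be the square block of $A_n$ whose rows are the equations indexed by the $e_k$ and whose columns are the functional parameters.

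**Lemma S.4.** *For large $n$, and for $h\le h_0$ in Design B,*

$$
\|\vartheta-\vartheta_n\|\lesssim|\Psi(\vartheta)|+q^{-3}\quad(\vartheta\in\Theta_n),\qquad\|d\|\lesssim|A_nd|,\qquad|(A_n^{22})^{-1}|\lesssim1.
$$

*Proof.* Let $\Psi^0(\theta)$ have entries $E\int\xi vD_\theta$, for $v=v_1,\ldots,v_{j_n},e_1,\ldots,e_{3q}$. For $\theta,\theta'$ in a bounded set, the mean value theorem gives

$$
D_\theta-D_{\theta'}=-g\,\{\alpha-\alpha'+(\beta-\beta')^\top Z\}, \tag{S.12}
$$

where the process $g$ lies between two positive constants.

**Step 1.** We show that if $\theta^{(n)}$ is in the sieve parameter set and $|\Psi^0(\theta^{(n)})|\to0$, then $\|\theta^{(n)}-\theta_0\|\to0$. Pass to a subsequence with $\beta^{(n)}\to\beta$. For $t<\tau$, let $\alpha(t)$ solve

$$
E[\xi(t)1\{t\le C\}D_{(\beta,\alpha)}(t)]=0.
$$

By monotonicity the solution is unique and lies within $\sup|(\beta-\beta_0)^\top Z|$ of $\alpha_0(t)$.

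Let $\alpha_n'$ be the orthogonal projection of $\alpha$ onto the sieve, so that $\|\alpha_n'-\alpha\|\to0$. Test $\Psi^0(\theta^{(n)})$ against $v=\alpha^{(n)}-\alpha_n'$. By (S.12), $\|\alpha^{(n)}-\alpha\|\to0$. Consequently $E\int\xi v_jD_{(\beta,\alpha)}=0$ for every $j$, and Lemma S.2 gives $(\beta,\alpha)=\theta_0$.

**Step 2.** We claim that, on the sieve,

$$
|\Psi^0(\theta)-\Psi^0(\theta_n)|\ge c_0\|\theta-\theta_n\|,\qquad|\partial\Psi^0(\theta_0)d|\ge c_0\|d\|, \tag{S.13}
$$

for some $c_0>0$ and all large $n$. If either bound fails, there are unit sieve directions $(b_n,a_n)$ and processes $g_n$ such that, along a subsequence, the vector with entries $E\int\xi vg_n(a_n+b_n^\top Z)$ tends to zero. For the second bound $g_n=S\omega$. For the first, Step 1 shows that $g_n\to S\omega$ boundedly in measure.

Pass to a further subsequence with $b_n\to b$ and $a_n\to a$ weakly. Then $E\int\xi v_jS\omega(a+b^\top Z)=0$ for all $j$, so $b=0$ by Lemma S.2. Testing against $v=a_n$ gives $\|a_n\|^2\lesssim|b_n|+o(1)\to0$. This contradicts the normalization.

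**Step 3.** In Design A, $\Psi=\Psi^0$, which proves the first two assertions. In Design B, Lemma S.3(iii) shows that they persist at $\mu=\mu_0$ when $K_0h\le c_0/2$. The visit equations have means $E\int_0^X\xi e_k(\mu_0-\mu)$. They do not involve $\theta$, and

$$
E\int_0^X\xi\dot\mu^2\ge\Pr(X=\tau)\|\dot\mu\|^2.
$$

They therefore control the $\mu$-component. By Lemma S.3(ii), the other equations are Lipschitz in $\mu$. This proves the first two assertions in Design B.

Finally, $A_n^{22}$ is block triangular. The quadratic form of its $\alpha$-block is $E\int\xi S\omega a^2$, up to an error $K_0h\|a\|^2$ in Design B. That of its $\mu$-block is displayed above. Both are uniformly positive for small $h$. ∎

### S.4 The proof of Theorem 3.3

**Step 1: the preliminary rate.** We use Theorem 2.14.1 of van der Vaart and Wellner (1996). It implies that a class with envelope $F$ and uniform covering numbers at most $(K/\varepsilon)^D$, relative to $F$, satisfies $E\sup_f|\sqrt n(\mathbb P_n-P)f|^2\lesssim D\,EF^2$.

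Apply this to each coordinate of $\psi(\vartheta)-\psi(\vartheta_n)$ on $\|\vartheta-\vartheta_n\|_\infty\le r$. By Lemma S.3(i), the class is Lipschitz in a parameter of dimension $O(q)$ and has envelope $rF_k$. Summing over $k$ and using (S.11) gives, for $r\ge q^{-3}$,

$$
\sup_{\vartheta\in\Theta_n,\ \|\vartheta-\vartheta_n\|_\infty\le r}|(\mathbb P_n-P)\{\psi(\vartheta)-\psi_0\}|=O_p(rq/\sqrt n). \tag{S.14}
$$

Also $|\mathbb P_n\psi_0|=O_p(\sqrt{q/n})$, so $|\Psi_n(\tilde\vartheta)|\le|\Psi_n(\vartheta_n)|=O_p(\sqrt{q/n})$.

Lemma S.4 and (S.14) with constant $r$ give $\|\tilde\vartheta-\vartheta_n\|=O_p(q/\sqrt n)$. By (S.1) and $\nu<1/5$, the supremum norm is $o_p(q^{-1/2})$. A second application, with $r=q^{-1/2}$, gives

$$
\|\tilde\vartheta-\vartheta_n\|=O_p(\sqrt{q/n}),\qquad\|\tilde\vartheta-\vartheta_n\|_\infty=O_p(q^{3/2}/\sqrt n).
$$

**Step 2: linearization.** For any random $\vartheta\in\Theta_n$ with these rates, (S.14) and Lemma S.3(ii) give

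$$
\Psi_n(\vartheta)=\mathbb P_n\psi_0-A_n(\vartheta-\vartheta_n)+O_p(q^{5/2}/n+q^{-3}). \tag{S.15}
$$

The remainder is $o_p(n^{-1/2})$ because $1/6<\nu<1/5$.

Let $\psi_0^{(2)}$ collect the coordinates indexed by the $e_k$, and put $\vartheta^*=\vartheta_n+(0,(A_n^{22})^{-1}\mathbb P_n\psi_0^{(2)})$. This has the required rates and belongs to $\Theta_n$ with probability tending to one. At $\vartheta^*$, the linear part of (S.15) vanishes in those coordinates. Its $j$th dictionary coordinate is a centered average with variance $O(4^{-j}/n)$, by Lemma S.3. Consequently,

$$
|\Psi_n(\tilde\vartheta)|\le|\Psi_n(\vartheta^*)|=O_p(n^{-1/2}). \tag{S.16}
$$

**Step 3: the estimated matrices.** By (S.1) and (S.11), the matrix $\partial\Psi_n(\vartheta_0)+A_n$ has mean squared Frobenius norm $O(q^4/n)$. Moving its argument to $\tilde\vartheta$ changes it in operator norm by at most

$$
Kq\|\tilde\vartheta-\vartheta_0\|_\infty\Big\{\sum_k(\mathbb P_nF_k)^2\Big\}^{1/2}=O_p(q^{5/2}/\sqrt n).
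$$

Similarly, $E|\mathbb P_n\psi_0^{\otimes2}-\Omega_n|^2\lesssim q^4/n$ and $\mathbb P_n|\psi(\tilde\vartheta)-\psi_0|^2=O_p(q^4/n)$. Hence $|\hat A-A_n|+|\hat\Omega-\Omega_n|=O_p(n^{-c})$ for some $c>0$.

Define $G_n$ from $(A_n,\Omega_n)$ as in (6). By Lemma S.4, every inverse involved has norm $O(\log n)$. Thus $|G_n|\lesssim\log n$ and $|\hat G-G_n|=O_p(n^{-c/2})$. Since $G_nA_n=I$, equations (S.15) and (S.16) yield

$$
\hat\beta-\beta_0=\mathbb P_n\varphi_n+o_p(n^{-1/2}),\qquad\hat\Sigma-E\varphi_n^{\otimes2}\to_p0, \tag{S.17}
$$

where $\varphi_n$ is the $\beta$-component of $G_n\psi_0$.

**Step 4: the limit law.** Fix a unit vector $b$. Then $b^\top\varphi_n=c_n^\top\psi_0$, where $c_n$ solves

$$
\text{minimize }\ E(c^\top\psi_0)^2+|c|^2/\log n\quad\text{subject to }\ A_n^\top c=(b,0). \tag{S.18}
$$

Lemma S.4 provides a feasible $c$ of bounded norm. So $E(b^\top\varphi_n)^2\lesssim1$.

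The functions $\psi_w$ depend on the outcome only through $N$, and they have conditional mean zero whatever the true value of $\beta$. Differentiating this identity gives $E(\psi_0s_{b,0})=A_n(b,0)$. For the visit equations, both sides are zero. Hence $E(b^\top\varphi_ns_{b,0})=1$, and Cauchy–Schwarz gives $E(b^\top\varphi_n)^2\gtrsim1$.

Finally, $E|\varphi_n|^4\lesssim q^4\log^4n=o(n)$ by (S.11). Lyapunov's central limit theorem and (S.17) complete the proof. ∎

### S.5 The proof of Theorem 3.4

Fix $b$, and put $f=b^\top\mathcal I^{-1}\ell$ and $f_n=b^\top\varphi_n$. Both belong to $\mathbb U$. We show that $f_n\to f$ in $L_2$.

By (S.3), $c^\top A_nd=E(c^\top\psi_0s_d)$ for every sieve direction $d=(b',a)$. By (S.4), $E(fs_d)=b^\top b'$.

Given $\delta>0$, Lemma S.1 provides a fixed finite dictionary combination $c^\top\psi_0$ within $L_2$-distance $\delta$ of $f$. The two identities above give $|A_n^\top c-(b,0)|\lesssim\delta$. By Lemma S.4, a correction of norm $O(\delta)$ makes $c$ feasible in (S.18). Letting $n\to\infty$ and then $\delta\to0$, we obtain $\limsup Ef_n^2\le Ef^2$.

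Next, $f=\Pi s_{b',a}$ for $b'=\mathcal I^{-1}b$ and some $a\in L_2$. Let $a_n$ be the sieve projection of $a$. Then

$$
E(f_nf)=E(f_ns_{b',a})=E(f_ns_{b',a_n})+o(1)=b^\top\mathcal I^{-1}b+o(1)=Ef^2+o(1).
$$

Thus $E(f_n-f)^2\to0$. By (S.17), $\hat\beta$ is asymptotically linear with influence function $\mathcal I^{-1}\ell$, and $\hat\Sigma\to_p\mathcal I^{-1}$. Under (C6) this is the efficient influence function, so $\hat\beta$ is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
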